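# Universal Dot Product Kernels on Star-Shaped Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which dot product kernels, with nonnegative Taylor coefficients of which any number may vanish, approximate every continuous function on a star-shaped surface in $\mathbb R^d$, $d\ge2$. On a compact subset of a finite union of surfaces whose radial functions have Dini continuous gradients, such a kernel is universal if and only if it is strictly positive definite there. This equivalence fails for every modulus of continuity that violates the Dini condition. For $0<\alpha<1-1/d$, the kernel is universal on all star-shaped surfaces of Hölder class $C^\alpha$ if and only if its even degrees and its odd degrees each satisfy the Müntz condition. For every $s>0$, $s\ne1$, these results identify the kernels that are universal on all $C^s$ star-shaped surfaces in all dimensions.

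**Keywords:** density, dot product kernels, strict positive definiteness, Müntz theorem

## 1. Introduction

Let $G(z):=\sum_{n\ge0}a_nz^n$ be an entire function with nonnegative coefficients, let $d\ge2$, and consider the *dot product kernel*

$$K(x,y):=G((x,y)),\qquad x,y\in\mathbb R^d .$$

We call $K$ *universal on* a compact set $\mathcal Z$ if the sections $K(\cdot,y)$, $y\in\mathcal Z$, span a dense subspace of $C(\mathcal Z)$. We call it *strictly positive definite on* $\mathcal Z$ if its matrix at any finite set of distinct points of $\mathcal Z$ is nonsingular. The second property says that the kernel can fit any finite data. Our subject is whether a kernel that can do so can also approximate any continuous target.

Both properties depend only on the set of degrees $\Lambda:=\{n:a_n>0\}$. Write $\Lambda_+$ for its even members and $\Lambda_-$ for its odd members. When no degree is missing, $K$ is universal on every compact set (Steinwart, 2001; Micchelli et al., 2006, Corollary 8). When degrees are missing, two conditions appear:

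$$\Lambda_+\text{ and }\Lambda_-\text{ are both infinite},\tag{I}$$

$$\sum_{0<n\in\Lambda_+}\frac1n=\sum_{n\in\Lambda_-}\frac1n=\infty.\tag{M}$$

Together with $a_0>0$, condition (I) characterizes strict positive definiteness on the whole space (Pinkus, 2004), and the Müntz condition (M) characterizes universality on all compact sets (Dahmen and Micchelli, 1987; see also Wang and Zhang, 2013). Condition (M) is forced by the restriction of the kernel to a line through the origin. In one variable, even a set of positive length forces a Müntz condition (Borwein and Erdélyi, 1997).

This obstruction is absent on a *star-shaped surface*, that is, on a set

$$\{r(\theta)\theta:\theta\in\mathbb S^{d-1}\},$$

where the radial function $r$ is positive and continuous. We assign to the surface the smoothness class of $r$, and call it symmetric when $r$ is even.

For symmetric *convex* surfaces, Kroó conjectured that sums of two homogeneous polynomials of consecutive degrees approximate every continuous function. After partial results by Varjú (2007), Benko and Kroó (2009) and others, surveyed in Kroó (2023), the conjecture was proved by Colbrook (2026). It follows that (I) suffices on these surfaces. Without convexity, two homogeneous polynomials may approximate only functions that vanish on an exceptional set (Kroó, 2019). A kernel, however, has all of its degrees available at once.

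We show that smoothness can replace convexity, and we determine how much is needed.

- On compact subsets of finite unions of star-shaped surfaces whose radial functions have Dini continuous gradients, universality is equivalent to strict positive definiteness. In particular (I) suffices, however sparse $\Lambda$ is (Theorem 6).
- The Dini condition cannot be weakened (Theorem 8).
- For $0<\alpha<1-1/d$, universality on all $C^\alpha$ star-shaped surfaces in $\mathbb R^d$ requires the full condition (M), although each ray from the origin meets such a surface only once (Theorem 14).

Thus, when all dimensions are admitted, the answer on the Hölder scale $C^s$ jumps from (M) to (I) as $s$ passes $1$.

Section 2 expresses the problem through features. Section 3 treats smooth surfaces and gives an application to kernels on manifolds. Section 4 treats rough surfaces, and Section 5 records the cases left open.

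## 2. Dot Product Kernels and Their Features

Let $H_n$ be the space of homogeneous polynomials of degree $n$ on $\mathbb R^d$. Measures are finite complex Borel measures, and $\|\nu\|$ is the total variation of $\nu$. We write $\check\nu$ for the image of $\nu$ under $x\mapsto-x$, and $|\cdot|$ for the Euclidean norm.

We use Theorem 4 of Micchelli et al. (2006) in the following form. If a kernel on a compact set is a uniformly convergent sum $\sum_j\phi_j(x)\overline{\phi_j(y)}$ with continuous features $\phi_j$, then its sections and its features have the same closed span.

**Proposition 1** *The kernel $K$ is universal on $\mathcal Z$ if and only if no nonzero measure on $\mathcal Z$ annihilates all $H_n$, $n\in\Lambda$. It is strictly positive definite on $\mathcal Z$ if and only if no nonzero finitely supported measure on $\mathcal Z$ does so.*

**Proof** The multinomial theorem gives $K(x,y)=\sum_{|\gamma|\in\Lambda}c_\gamma x^\gamma y^\gamma$ with $c_\gamma>0$. The first claim follows from the theorem just quoted and the Hahn–Banach theorem. The second follows from the identity $\sum_{j,k}b_j\overline{b_k}K(x_j,x_k)=\sum_\gamma c_\gamma|\sum_jb_jx_j^\gamma|^2$. ■

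We recall why (M) is always sufficient away from the origin.

**Proposition 2** *If (M) holds, then $K$ is universal on every compact $\mathcal Z\subset\mathbb R^d\setminus\{0\}$.*

**Proof** Let $\nu$ annihilate all $H_n$, $n\in\Lambda$, and let $c:=\max_{\mathcal Z}|x|$. For a multi-index $\gamma$, the entire function $\zeta\mapsto c^{-\zeta}\int|x|^{\zeta-|\gamma|}x^\gamma\,d\nu$ is bounded in the right half-plane. It vanishes at each $n\in\Lambda$ for which $n-|\gamma|$ is even and nonnegative. These zeros violate the Blaschke condition, so the function is zero. Taking $\zeta=|\gamma|$ shows that $\nu$ annihilates every monomial. ■

It is convenient to separate the radius from the direction. On $\mathbb R^m\times\mathbb R$, with coordinates $(t,\rho)$, we set

$$V_n:=\{e^{n\rho}P(t):P\text{ a polynomial of degree at most }n\}.$$

For example, when $m=d-1$, the substitution

$$x=e^\rho(1,t)\tag{1}$$

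turns $H_n$ into $V_n$.

## 3. Smooth Star-Shaped Surfaces

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A function is of class $C^{1,\omega}$ if its gradient has modulus of continuity $O(\omega)$. The *Dini condition* is

$$\int_0^1\frac{\omega(r)}r\,dr<\infty.\tag{2}$$

We assume (2) until Theorem 8.

Our plan is to show that an annihilating measure vanishes near a suitably chosen outermost point of its own support. The first tool is a variant of the fast decreasing polynomials of Ivanov and Totik (1990). Totik (2013) used such polynomials for approximation on smooth convex surfaces.

**Lemma 3** *Let $\Omega(r):=C_0r\omega(r)$ with $C_0>0$, and let $\eta_0>0$. For every sufficiently small $\varepsilon>0$ and all large $n$ there is a real polynomial $D_n$ on $\mathbb R^m$, of degree at most $\eta_0n$, such that $\int_{|y|\le1}D_n(y)\,dy=1$ and*

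$$0\le D_n(y)\le Cn^m(1+n|y|)^{-2m}e^{-n\min\{\Omega(|y|),\varepsilon\}},\qquad|y|\le1,$$

*with $C$ independent of $n$.*

**Proof** For odd $q$, the function $S_q(r):=\sin(q\arcsin r)/(qr)$ is an even polynomial of degree $q-1$. It satisfies $S_q(0)=1$ and $|S_q(r)|\le\min\{1,1/(q|r|)\}$ on $[-1,1]$. Let $q$ be the largest odd integer not exceeding $\eta_0n/(4m)$, and put

$$k_j:=\lfloor n\min\{\Omega(2^{1-j}),\varepsilon\}\rfloor,\qquad S:=S_q^{2m}\prod_{j\ge1}\left(S_{2^{j+2}+1}\right)^{2k_j}.$$

Only finitely many $k_j$ are nonzero. The degree of $S$ is at most

$$\frac{\eta_0n}2+n\sum_{j\ge1}2^{j+3}\min\{\Omega(2^{1-j}),\varepsilon\}.$$

By (2) and dominated convergence, the last sum tends to zero with $\varepsilon$.

For $2^{-j}\le r\le2^{1-j}$, the $j$th factor is at most $e^{-k_j}\le e^{1-n\min\{\Omega(r),\varepsilon\}}$. Since $S(0)=1$ and $0\le S\le1$ on $[-1,1]$, Bernstein's inequality gives $S(r)\ge1/2$ for $|r|\le c/n$. Dividing $S(|y|)$ by its integral over the unit ball gives $D_n$. ■

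Let $E\subset\mathbb R^m\times\mathbb R$ be a nonempty compact set whose projection on $\mathbb R^m$ has diameter less than $1/2$. We call $z\in E$ a *peak point* if some function $e^{n\rho}|P(t)|$, with $n\in\mathbb N$, $P$ real and $\deg P<n$, attains a positive maximum over $E$ at $z$. The choice $P=1$ shows that peak points exist.

**Lemma 4** *Let $z_0=(t_0,\rho_0)$ be a peak point of $E$ on the graph $\Gamma$ of a $C^{1,\omega}$ function $\chi:\mathbb R^m\to\mathbb R$. For every sufficiently small open ball $U$ about $z_0$ there is an open ball $O$ about $t_0$ with the following property. For each real continuous $f$ with compact support in $O$, there are functions $g_n=e^{n\rho}P_n(t)$, with $P_n$ real and $\deg P_n<n$, such that*

$$g_n\to f(t)\ \text{ uniformly on }E\cap U\cap\Gamma,\qquad g_n\to0\ \text{ uniformly on }E\setminus U.$$

**Proof** In the definition of a peak point, replace the pair $(n,P)$ by $(3n,(1-|t-t_0|^2)P^3)$ and rescale the polynomial. We obtain a real polynomial, again called $P$, and $\beta>0$ with $\beta\deg P<1$, such that

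$$\Psi(t,\rho):=\rho+\beta\log|P(t)|$$

vanishes at $z_0$ and is negative elsewhere on $E$.

Let $U$ have radius less than $1/2$, and be so small that $P$ has no zero on the closure of its projection $U'$. There is $\delta>0$ with $\Psi\le-\delta$ on $E\setminus U$. Put $\varphi(t):=\Psi(t,\chi(t))$ on $U'$. For $s\in U'$ write $a:=(\nabla\varphi(s),t-s)$. For a suitable $C_0$ in Lemma 3,

$$|\varphi(t)-\varphi(s)-a|\le\tfrac15\Omega(|t-s|),\qquad s,t\in U'.\tag{3}$$

Apply Lemma 3 with $\eta_0:=(1-\beta\deg P)/3$ and some $\varepsilon<\delta$. Let $C_1:=\sup_{U'}|\nabla\varphi|$, and choose $0<\eta<\eta_0$ with $\eta+\eta\log(1+C_1/\eta)\le\varepsilon$. Choose $O\subset U'$ so that $|\varphi|\le\eta/2$ on $O$. For $s\in O$ define

$$Y_n(s;t,\rho):=e^{n(\rho-\chi(s))}\Big(\frac{P(t)}{P(s)}\Big)^{\lceil\beta n\rceil}\Big(1-\frac a\eta\Big)^{\lceil\eta n\rceil},$$

and set

$$g_n(t,\rho):=\int_Of(s)\,Y_n(s;t,\rho)\,D_n(t-s)\,ds.$$

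For large $n$, this is $e^{n\rho}$ times a real polynomial of degree less than $n$. On $E$ we have $|Y_n|\le Ce^{nX}$, where

$$X:=\Psi(t,\rho)-\varphi(s)+\eta\log|1-a/\eta|\le\Psi(t,\rho)+\varepsilon .$$

Since $\varepsilon<\delta$, it follows that $g_n\to0$ uniformly on $E\setminus U$.

Now let $(t,\rho)\in E\cap U\cap\Gamma$, so that $\Psi(t,\rho)=\varphi(t)\le0$. Write $\Omega$ for $\Omega(|t-s|)$. If $a\le\eta$, then $\eta\log(1-a/\eta)\le-a$, and (3) gives $X\le\Omega$. If $a>\eta$, then

$$a-\Omega/5\le\varphi(t)-\varphi(s)\le\eta/2<a/2 .$$

Hence $a\le2\Omega/5$ and $X\le2a+\Omega/5\le\Omega$. In both cases $X\le\min\{\Omega,\varepsilon\}$, and therefore

$$|Y_n|\,D_n(t-s)\le Cn^m(1+n|t-s|)^{-2m}.\tag{4}$$

For fixed $M$, (3) also shows that $Y_n\to1$ uniformly for $|t-s|\le M/n$, because $n\Omega(M/n)\to0$ and $na^2\to0$. Finally, with $f(s)Y_n$ read as zero outside $O$,

$$g_n(t,\rho)-f(t)=\int_{|t-s|\le1}\big(f(s)Y_n-f(t)\big)D_n(t-s)\,ds .$$

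The region $|t-s|\le M/n$ contributes $o(1)$ uniformly. By (4) and Lemma 3, the rest contributes $O(M^{-m})$. We let $n\to\infty$ and then $M\to\infty$. ■

The next result allows the graphs to cross or touch in any manner.

**Proposition 5** *Let $\nu$ be a measure with compact support in a finite union of graphs of $C^{1,\omega}$ functions on $\mathbb R^m$. If $\nu$ annihilates $V_n$ for infinitely many $n$, then $\nu=0$.*

**Proof** Suppose that $E:=\operatorname{supp}\nu$ is nonempty. After rescaling $t$, its projection has diameter less than $1/2$. Choose a peak point $z_0$ of $E$ that lies on the *fewest* of the given graphs, say on the graphs $\Gamma_1,\dots,\Gamma_q$ of $\chi_1,\dots,\chi_q$. Take a small ball $U$ about $z_0$ that misses the other graphs. By minimality, every peak point in $U$ lies on all of $\Gamma_1,\dots,\Gamma_q$. Let $O$ be a ball for which Lemma 4 holds for each of these graphs.

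We claim that every $z=(t,\rho)\in E\cap U$ with $t\in O$ lies on $\Gamma_1$. Otherwise $z\in\Gamma_i$ for some $i\le q$ with $\chi_i(t)\ne\chi_1(t)$. Take $f$ with $f(t)=1$ and compact support in $O\cap\{\chi_i\ne\chi_1\}$, and apply Lemma 4 to $\Gamma_i$. Then $g_n(z)\to1$, while $g_n\to0$ uniformly on the set of peak points. This is impossible, since $|g_n|$ attains its maximum over $E$ at a peak point.

Thus $E\cap U_1\subset\Gamma_1$ for a smaller ball $U_1$ about $z_0$. Apply Lemma 4 to $U_1$ and $\Gamma_1$, obtaining a ball $O_1$. Integrating $g_n$ against $\nu$ for the given values of $n$, we find that $\int_{U_1}f(t)\,d\nu=0$ for every continuous $f$ with compact support in $O_1$. The coordinate $t$ is injective on $E\cap U_1$, so $\nu$ vanishes on $U_1\cap(O_1\times\mathbb R)$. This contradicts $z_0\in\operatorname{supp}\nu$. ■

**Theorem 6** *Let $\omega$ satisfy (2), and let $\mathcal Z$ be a compact subset of a finite union of $C^{1,\omega}$ star-shaped surfaces in $\mathbb R^d$. Then $K$ is universal on $\mathcal Z$ if and only if it is strictly positive definite on $\mathcal Z$. Both properties hold under condition (I).*

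**Proof** Let $\nu$ be a measure on $\mathcal Z$ annihilating all $H_n$, $n\in\Lambda$. We use the coordinates $t:=x/|x|\in\mathbb R^d$ and $\rho:=\log|x|$. The logarithms of the radial functions extend to $C^{1,\omega}$ functions on $\mathbb R^d$. Hence $\mathcal Z\cup(-\mathcal Z)$ becomes a compact subset of finitely many graphs.

Let $n\in\Lambda_\pm$ and $|\gamma|\le n$. The function $e^{n\rho}t^\gamma=|x|^{n-|\gamma|}x^\gamma$ is annihilated by $\nu\pm\check\nu$. Indeed, it belongs to $H_n$ when $n-|\gamma|$ is even, and its integral vanishes by parity otherwise. Proposition 5 gives

$$\nu\pm\check\nu=0\quad\text{whenever }\Lambda_\pm\text{ is infinite}.\tag{5}$$

Under (I) we conclude that $\nu=0$.

By Proposition 1, universality implies strict positive definiteness. Conversely, let $K$ be strictly positive definite on $\mathcal Z$, and suppose that (I) fails. It suffices to show that $\nu$ has finite support. If $\Lambda$ is finite, then $K$ has finite rank and $\mathcal Z$ is finite.

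If exactly one set $\Lambda_\pm$ is infinite, then (5) places the support of $\nu$ in $\mathcal Z\cap(-\mathcal Z)$. For $x$ in this intersection, $\delta_x\mp\delta_{-x}$ annihilates $H_n$ for all $n\in\Lambda_\pm$. Were the intersection infinite, a nonzero finite combination of these measures would also annihilate the finitely many remaining spaces $H_n$. Proposition 1 excludes this. ■

The theorem extends to functions of other kernels. The base kernel in the next statement need not be constant on the diagonal.

**Corollary 7** *Let $\mathcal M$ be a compact $C^2$ manifold of positive dimension without boundary. Let $K_0(x,y)=\sum_j\phi_j(x)\phi_j(y)$ converge uniformly, with real $C^2$ features that separate the points of $\mathcal M$. Suppose that at each $x$ the pairs $(\phi_j(x),d\phi_j(x))$ span $\mathbb R\times T_x^*\mathcal M$. If $G$ satisfies (I), then $G\circ K_0$ is universal on $\mathcal M$.*

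**Proof** By compactness, finitely many features satisfy the spanning condition everywhere. They separate all distinct points that are sufficiently close, and finitely many more separate the other pairs. Let $\Phi:\mathcal M\to\mathbb R^d$ consist of these features.

The map $\Phi$ is injective and nowhere zero, and $\Phi/|\Phi|$ is an immersion. Locally, therefore, $|\Phi|$ is a $C^2$ function of $\Phi/|\Phi|$, and this function extends to a positive $C^2$ function on the sphere. So $\Phi(\mathcal M)$ lies in finitely many $C^2$ star-shaped surfaces. By Theorem 6, the monomials $\Phi^\gamma$, $|\gamma|\in\Lambda$, have dense span in $C(\mathcal M)$. Positive multiples of them occur among the features obtained by expanding $G\circ K_0$. ■

We now show that (2) is the exact threshold.

**Theorem 8** *Let $\omega$ be a modulus that violates (2). For every $d\ge2$ there are a symmetric $C^{1,\omega}$ star-shaped surface in $\mathbb R^d$ and a dot product kernel satisfying (I) that is strictly positive definite but not universal on it.*

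**Proof** Let $(t_j)$ be dense in $(-1,1)$, and define

$$v(y):=\int_0^{|y|}\omega(r)\,dr,\qquad\chi(t):=\sum_{j\ge1}2^{-j}v(t-t_j).$$

The function $v$ is convex, and $\chi$ is of class $C^{1,\omega}$. An even cutoff on the sphere places the arc

$$\Gamma:=\{e^{\chi(t)}(1,t,0,\dots,0):|t|\le1\}$$

in a symmetric $C^{1,\omega}$ star-shaped surface. Let $z_j\in\Gamma$ be the point with parameter $t_j$. We claim that for some $c_j>0$,

$$|h(z_j)|\le e^{-c_jn}\|h\|_\Gamma,\qquad h\in H_n,\ n\ge1.\tag{6}$$

Let $\|h\|_\Gamma=1$ and write $h=e^{n\chi}P$ on $\Gamma$. Put $r:=1-|t_j|$ and

$$u(\zeta):=\chi(t_j)+\frac1{2n}\log|P(t_j+\zeta)P(t_j-\zeta)|.$$

Since every term of $\chi$ is convex, $u(y)\le-2^{-j}v(y)$ on $[-r,r]$. Chebyshev's growth inequality then gives $u(y)\le\log(2|y|/r)$ on the rest of the real line.

In each half-plane, $u$ is bounded above by the Poisson integral of its boundary values. For $|\zeta|=\delta<r/2$ this yields

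$$u(\zeta)\le|\operatorname{Im}\zeta|\Big(C_r-\frac{2^{-j}}{2\pi}\int_\delta^r\frac{v(y)}{y^2}\,dy\Big).$$

As $v(y)\ge y\omega(y)/2$, we may fix $\delta$, independent of $n$ and $h$, so that the bracket is at most $-1$. The mean value inequality gives $u(0)\le-2\delta/\pi$, which is (6).

We choose the degrees by Mazur's construction of basic sequences. Let $\mathcal F_0\subset C(\Gamma)$ consist of the constants. Given the finite-dimensional space $\mathcal F_{k-1}$, choose finitely many points $z_j$ on which the maximum of $|g|$ is at least $(1-4^{-k})\|g\|_\Gamma$ for every $g\in\mathcal F_{k-1}$. By (6) there is an integer $n_k$, of the parity of $k$ and larger than all earlier choices, such that $|h|\le4^{-k}\|h\|_\Gamma$ at these points for every $h\in H_{n_k}$. Considering separately $\|h\|_\Gamma\ge2\|g\|_\Gamma$ and its opposite, we obtain

$$\|g+h\|_\Gamma\ge(1-3\cdot4^{-k})\|g\|_\Gamma .$$

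Set $\mathcal F_k:=\mathcal F_{k-1}+H_{n_k}$.

The constant $1$ now has distance at least $\prod_k(1-3\cdot4^{-k})>0$ from the span of all $H_{n_k}$. Hence $G(z):=\sum_kz^{n_k}/n_k!$ gives a kernel that is not universal on the surface. It satisfies (I). Every finite subset of the surface lies in finitely many spheres about the origin, so Theorem 6 shows that the kernel is strictly positive definite. ■

## 4. Rough Star-Shaped Surfaces

In Theorem 8 we were free to choose very sparse degrees. We now prescribe an arbitrary set $\Lambda_0$ of positive integers with

$$\sum_{n\in\Lambda_0}\frac1n<\infty,$$

and fix $m\ge1$ and $0<\alpha<m/(m+1)$. We shall construct a $C^\alpha$ graph over $[-1,1]^m$ carrying a nonzero measure that annihilates all $V_n$, $n\in\Lambda_0$.

The graph will contain an ascending sequence of layers. The $k$th layer will control the degrees up to $2^k$ so well that a very small measure on it can cancel the remaining moments of any measure on the earlier layers.

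We begin with two analytic lemmas. The first contains an inequality of the type studied by Turán (1984). We write $\|g\|_h:=\max_{|w|\le h}|g(w)|$, where $w$ is complex.

**Lemma 9** *Let $h>0$ and $g(w)=\sum_{n\in\Lambda'}c_ne^{nw}$, where $\Lambda'\subset(0,R]$ has $N\ge1$ elements.*

*(i) For all $w\in\mathbb C$,*

$$|g(w)|\le e^{Rh}(1+|w|/h)^N\max_{n\in\Lambda'}e^{n\operatorname{Re}w}\,\|g\|_h .$$

*(ii) Suppose that $\sum_{n\in\Lambda'}\log(eR/n)\le Rh$, and let $0<r\le R$. There is $a\in(r/2,r)\setminus\Lambda'$, independent of the coefficients $c_n$, such that the part $g_a$ of $g$ with exponents below $a$ satisfies $\|g_a\|_h\le e^{CRh}\|g\|_h$. The constant $C$ is absolute.*

**Proof** Enumerate $\Lambda'$ as $n_1,\dots,n_N$. Newton's interpolation formula gives

$$\sum_nc_n\phi(n)=\sum_{j=0}^{N-1}\phi[n_1,\dots,n_{j+1}]\,b_j,\qquad b_j:=\Big(\prod_{l\le j}\Big(\frac d{dw}-n_l\Big)g\Big)(0).$$

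By Cauchy's estimates, $|b_j|\le j!\,h^{-j}e^{Rh}\|g\|_h$. For $\phi(\zeta)=e^{w\zeta}$, the Hermite–Genocchi formula bounds the divided difference by $|w|^j\max_ne^{n\operatorname{Re}w}/j!$. This proves (i).

The mean of $\log(n/|a-n|)$ over $a\in(r/2,r)$ is bounded above by an absolute constant. So for some $a$,

$$\Pi:=\prod_{n\in\Lambda'}\frac R{|a-n|}\le e^{CRh}.$$

Let $|w|\le h$, and let $\phi(\zeta)$ equal $e^{w\zeta}$ for $\operatorname{Re}\zeta<a$ and $0$ for $\operatorname{Re}\zeta>a$. Its divided differences are contour integrals around the rectangle $[-R,a]\times[-R,R]$, on whose boundary $|\zeta-n|\ge|a-n|$. Hence

$$|\phi[n_1,\dots,n_{j+1}]|\le2e^{2Rh}R^{-j}\Pi .$$

Since $j!\,h^{-j}\le(N/h)^j\le R^j$ and $1\le N\le Rh$, part (ii) follows. ■

Let $\Theta\ge1$. We say that $X\subset[-1,1]$ is *$\Theta$-thick* if it carries a probability measure $\lambda$ with $\int\log(4/|y-\zeta|)\,d\lambda(y)\le\Theta$ for all $\zeta\in\mathbb C$. An interval of length $\ell$ is $\log(8e/\ell)$-thick. Let $\Delta:=\{\zeta:|\zeta|<2\}$. The next lemma collects standard facts of potential theory (Ransford, 1995).

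**Lemma 10** *(i) Let $u\le0$ be subharmonic on $\Delta$, let $|\zeta_0|\le1$, and let $X$ be $\Theta$-thick. Then $u(y)\ge C\Theta u(\zeta_0)$ for some $y\in X$.*

*(ii) Let $u\le1$ be plurisubharmonic on $\Delta^m$ and nonpositive at its real points. Then $u(y)\le C\sum_l|\operatorname{Im}y_l|$ whenever all $|y_l|\le3/2$.*

*The constant $C$ is absolute.*

**Proof** Let $\mathcal G$ be the Green function of $\Delta$. For every $\zeta\in\Delta$ we have $\int\mathcal G(y,\zeta)\,d\lambda(y)\le C\Theta\,\mathcal G(\zeta_0,\zeta)$. For $|\zeta|\le3/2$, this holds because $\mathcal G(y,\zeta)\le\log(4/|y-\zeta|)$ and $\mathcal G(\zeta_0,\zeta)$ has a positive lower bound. For other $\zeta$ it follows from Harnack's inequality. The Riesz decomposition of $u$, with Harnack's inequality for its harmonic part, gives $\int u\,d\lambda\ge C\Theta u(\zeta_0)$. This proves (i).

For (ii), apply the two-constants theorem on a half-disc to one variable at a time. The harmonic measure of the semicircle at $y_l$ is at most $C|\operatorname{Im}y_l|$. ■

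Applied to the coordinates successively, part (i) also holds for plurisubharmonic functions on $\Delta^m$ and products of thick sets, with the factor $(C\Theta)^m$.

Next we construct a family of interlaced Cantor sets. For a large integer $b$ put

$$B:=b^m,\qquad A:=\lceil B\log^{m+1}b\rceil,\qquad\ell_i:=(2Ab)^{-i},\qquad\mu_i:=\mu_0(2B)^{-i},$$

where $\mu_0:=m\log(5\sqrt{60m})$. Since $\alpha<m/(m+1)$, all large $b$ satisfy

$$B^{-i}\le\ell_i^\alpha,\qquad i\ge0.\tag{7}$$

One more lower bound on $b$, depending only on $m$, will be imposed in Lemma 11.

The only cube of level $0$ is $[-1,1]^m$. A cube of level $i$ has side $2\ell_i$. Divide it into $A^m$ equal *blocks*, and divide each block into $b^m$ equal cells. Label the cells by their position in the block, using the digits $0,\dots,B-1$. The concentric cube of half the side length in each cell is a cube of level $i+1$ and inherits the cell's label.

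A cube of level $i$ *belongs to* $\xi\in[0,1)$ if its successive labels are the first $i$ digits of $\xi$ in base $B$. We use the terminating expansion when there is a choice. Let $C_\xi$ be the set of points that lie, at every level, in a cube belonging to $\xi$. The sets $C_\xi$ are pairwise disjoint, and we denote their union by $\mathcal C$.

For a cube $I$, let $y_I(t)$ be the coordinates, obtained by translation and scaling, in which $I=[-1,1]^m$. Let $I^*\subset\mathbb C^m$ be the polydisc on which $y_I\in\Delta^m$. We use the same notation for blocks. If $I$ belongs to $\xi$, then in these coordinates $I\cap C_\xi$ is a product of $m$ Cantor sets. Their natural measures give mass $A^{-j}$ to disjoint intervals of length $2\ell_j$. They are therefore $\Theta$-thick, with $\Theta$ depending only on $m$ and $b$.

Polynomials can vary rapidly near the edges of a cube. To compensate, we shall bend the graph downward there. If $I_0\supset\dots\supset I_i=I$ are the ancestors of $I$, define the polynomial

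$$\psi_I(t):=60\sum_{j=0}^i\mu_j\sum_{l=1}^m\big(y_{I_j}(t)_l\big)^2 .$$

Let $\psi_I^-$ be the same sum without the term $j=i$. For $t\in\mathcal C$, let $\psi(t)$ be the limit of $\psi_I(t)$ along the cubes containing $t$.

From now on, $C$ denotes constants depending only on $m$ and $b$, and $C_m$ denotes constants depending only on $m$. Since $\sum_{j\le i}\mu_j\ell_i/\ell_j\le2\mu_i$, for $I$ of level $i$ we have

$$|\psi_I^-(t)-\psi(t')|\le C\mu_i,\qquad t\in I^*,\ t'\in I\cap\mathcal C.\tag{8}$$

In particular, $\psi$ oscillates by at most $C\mu_i$ on $I\cap\mathcal C$.

The next lemma is the main estimate. It transfers a bound from one Cantor set to complex neighborhoods of its cubes, with a loss governed by $\mu_i$.

**Lemma 11** *Let $R,h>0$ and $F\in\sum_{n\in\Lambda'}V_n$, where $\Lambda'\subset[R/4,R]$ has at most $Rh$ elements. Define*

$$U(t,\rho):=\frac1R\log\max_{|w|\le h}|F(t,\rho+w)|,\qquad(t,\rho)\in\mathbb C^{m+1}.$$

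*Then, for $w\in\mathbb C$ and $\tau\ge0$,*

$$U(t,\rho+w)\le U(t,\rho)+2|w|+3h,\qquad U(t,\rho-\tau)\le U(t,\rho)-\frac\tau5+5h.\tag{9}$$

*Suppose moreover that $s\in\mathbb R$ and $U(t,s-\psi(t))\le0$ for all $t\in C_\xi$. Then, for every cube $I$ of level $i$ belonging to $\xi$,*

$$U(t,s-\psi(t'))\le C(h+\mu_i),\qquad t\in I^*,\ t'\in I\cap\mathcal C.\tag{10}$$

**Proof** The inequalities (9) follow from Lemma 9(i) and the bounds $\log(2+x)\le1+x$ and $\log(2+x)\le3+x/20$ for $x\ge0$.

To prove (10), assume $F\ne0$. Every cube considered below belongs to $\xi$. The functions

$$u_I(t):=U(t,s-\psi_I(t)),\qquad u_I^-(t):=U(t,s-\psi_I^-(t))$$

are plurisubharmonic. The *core* of $I$ is the set of its points at which every coordinate of $y_I$ is at most $(60m)^{-1/2}$ in absolute value.

Let $p\ge0$ be the first index with $\mu_p<h$. We construct real numbers $M_0,\dots,M_p$ with the following properties.

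(a) For every cube $I$ of level $i$, we have $u_I^-\le M_i+\mu_i$ on $I^*$.

(b) For some cube $I$ of level $i$, we have $u_I^-\ge M_i-\mu_i$ at a point of its core.

Let $M_0$ be the maximum of $U(\cdot,s)$ on the core of $[-1,1]^m$. Each $F(\cdot,s+w)$ has degree at most $R$. The Bernstein–Walsh inequality in each variable, with our choice of $\mu_0$, gives (a). Property (b) is immediate.

Suppose that (a) and (b) hold for some $i<p$, so that $h\le\mu_i$. Let $M_{i+1}$ be the maximum of $u_I(t)$ over all cubes $I$ of level $i$ and all $t\in I$. On the core, $0\le\psi_I-\psi_I^-\le\mu_i$. Thus (b) and (9) give

$$M_{i+1}\ge M_i-6\mu_i.\tag{11}$$

At real points of $I^*\setminus I$ we have $\psi_I-\psi_I^-\ge60\mu_i$. There (a) and the second inequality in (9) give

$$u_I\le M_i+\mu_i-12\mu_i+5\mu_i\le M_{i+1}.$$

So $u_I\le M_{i+1}$ at every real point of $I^*$. By (a), (9) and (11), we also have $u_I\le M_{i+1}+C_m\mu_i$ throughout $I^*$. Lemma 10(ii) now gives, for every block $Q$ of $I$,

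$$u_I\le M_{i+1}+C_m\mu_i/A\quad\text{on }Q^*.\tag{12}$$

Take a block $Q$ containing a point where $M_{i+1}$ is attained. It contains one cube of level $i+1$ belonging to $\xi$. In the coordinates of $Q$, the core of this cube is a product of $(C_m\log b)$-thick intervals. By (12) and Lemma 10(i), this core contains a point where

$$u_I\ge M_{i+1}-C_m(\log b)^m\mu_i/A .$$

We fix $b$ so large that the error terms here and in (12) are at most $\mu_i/(2B)=\mu_{i+1}$. This is possible by the definition of $A$. Properties (a) and (b) then hold at level $i+1$.

At level $p$, apply Lemma 10(i) to the cube $I$ in (b) and the set $I\cap C_\xi$. We obtain $t\in I\cap C_\xi$ with $u_I^-(t)\ge M_p-C\mu_p$. The hypothesis, with (8) and (9), gives $u_I^-(t)\le Ch$. Hence $M_p\le Ch$, and (11) yields $M_i\le C(h+\mu_i)$ for $i\le p$.

For these levels, (10) follows from (a), (8) and (9). For $i>p$ it follows by passing to the ancestor of level $p$. ■

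We now assign heights to the Cantor sets. Reading a height from the digits of a point is a device that goes back to Whitney (1935). For a large constant $L\ge1$, to be chosen in Lemma 13, set

$$\sigma(\xi):=\xi+L\sum_{i\ge1}\mu_i\lfloor B^i\xi\rfloor .$$

If $\xi'<\xi$ first differ in their $i$th digit, then

$$\xi-\xi'+L\mu_i\le\sigma(\xi)-\sigma(\xi')\le B^{1-i}\big(1+L\mu_02^{1-i}\big).\tag{13}$$

Let $h_k$ be the smallest integral power of $B$ for which

$$2^kh_k\ge k+\sum_{n\in\Lambda_0,\ n\le2^k}\log(e2^k/n).\tag{14}$$

Interchanging the order of summation gives

$$\sum_kh_k\le C\Big(1+\sum_{n\in\Lambda_0}\frac1n\Big)<\infty .$$

This is the only use of the hypothesis on $\Lambda_0$.

For a sufficiently large $k_0\ge2$, depending on $L$, we can therefore place intervals $J_k=[\xi_k,\xi_k+h_k)$, $k\ge k_0$, from left to right in $[0,1)$. We require that $\xi_k$ be a multiple of $h_k$, and that the gap between $J_k$ and $J_{k+1}$ be at least $L(h_k+h_{k+1})$.

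Let $p_k$ be the first index with $\mu_{p_k}<h_k$. If $h_k=B^{-q}$, then $\mu_q=\mu_02^{-q}h_k$. After increasing $k_0$, all members of $J_k$ thus share their first $p_k$ digits, and (13) gives

$$\sigma(J_k)\subset[\sigma(\xi_k),\sigma(\xi_k)+2h_k].\tag{15}$$

For each cube $I$ fix a point $t_I\in I\cap\mathcal C$. For $\xi\in J_k$ and $t\in C_\xi$, define

$$\chi(t):=\sigma(\xi)-\psi(t_I),$$

where $I$ is the cube of level $p_k$ containing $t$. The *$k$th layer* $\Gamma_k$ consists of the resulting points $(t,\chi(t))$. By (8),

$$|\chi(t)-\sigma(\xi)+\psi(t)|\le Ch_k,\qquad t\in C_\xi,\ \xi\in J_k.\tag{16}$$

**Lemma 12** *The function $\chi$ extends to a $C^\alpha$ function on $[-1,1]^m$.*

**Proof** Take distinct points $t\in C_\xi$ and $t'\in C_{\xi'}$, with $\xi\in J_k$ and $\xi'\in J_l$. Let $i$ be the last level at which they share a cube. Then $|t-t'|\ge2\ell_{i+1}$, and $\xi,\xi'$ share their first $i$ digits. By (13), $|\sigma(\xi)-\sigma(\xi')|\le CLB^{-i}$.

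If $k=l$, the two values of $\psi$ in the definition of $\chi$ coincide when $i\ge p_k$, and differ by at most $C\mu_i$ otherwise. If $k\ne l$, then $h_k+h_l\le|\xi-\xi'|\le B^{-i}$, and we use (8) and (16). In either case, by (7),

$$|\chi(t)-\chi(t')|\le CLB^{-i}\le CL|t-t'|^\alpha .$$

McShane's extension theorem completes the proof. ■

Let $\mathcal S_k$ be the sum of the spaces $V_n$ with $n\in\Lambda_0$ and $n\le2^k$.

**Lemma 13** *Let $L$ be sufficiently large in terms of $m$ and $b$. For every $k>k_0$ and $F\in\mathcal S_k$ there is $F'\in\mathcal S_{k-1}$ such that*

$$|F-F'|\le e^{-k}\sup_{\Gamma_k}|F|\qquad\text{on }\Gamma_{k_0}\cup\dots\cup\Gamma_{k-1}.$$

**Proof** The constants $C$ in this proof do not depend on $L$. Put $R:=2^k$, $h:=2h_k$ and $s:=\sigma(\xi_k)$. Let $I$ range over the cubes of level $p_k$ belonging to $\xi_k$. We may assume $F\ne0$ and normalize so that

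$$\max_I\ \max_{t\in I,\ |w|\le h}|F(t,s-\psi(t_I)+w)|=1.\tag{17}$$

We first split $F$ into ranges of degrees to which Lemma 11 applies. By (14) and Lemma 9(ii), choose cut points $a_j\in(2^{j-2},2^{j-1})$ for $1\le j\le k$, and put $a_{k+1}:=\infty$. Let $F_j$ be the part of $F$ with exponents between $a_j$ and $a_{j+1}$. Then $F=\sum_jF_j$, and $|F_j|\le e^{CRh}$ on the set in (17).

Set $R_j:=2^j$ and $\tilde h_j:=Rh/R_j\ge h$. The exponents of $F_j$ lie in $[R_j/4,R_j]$. By (14), their number $N_j$ satisfies

$$N_j\log(eR/R_j)\le Rh=R_j\tilde h_j .$$

For $t\in C_{\xi_k}$ and $|w|\le\tilde h_j$, Lemma 9(i) and (8) therefore give

$$|F_j(t,s-\psi(t)+w)|\le e^{CRh}(CR/R_j)^{N_j}\le e^{C'Rh}.$$

We apply Lemma 11 to $e^{-C'Rh}F_j$ with the parameters $R_j,\tilde h_j$. Together with (9), it shows that for every cube $\tilde I$ of level $i$ belonging to $\xi_k$,

$$|F_j(t,s-\psi(t')+w)|\le e^{CR(h+\mu_i)},\qquad t\in\tilde I^*,\ t'\in\tilde I\cap\mathcal C,\ |w|<2h.\tag{18}$$

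Next we bound $F$ from below somewhere on $\Gamma_k$. Let $I$ attain the maximum in (17). Summing (18) over $j$, and using $k\le Rh$ and $\mu_{p_k}<h$, we obtain

$$\log|F(t,s-\psi(t_I)+w)|\le CRh,\qquad t\in I^*,\ |w|<2h .$$

The left side vanishes at some point with $t\in I$ and $|w|\le h$.

By (15), the set $(\sigma(J_k)-s)/h$ lies in $[0,1]$. Since $\sigma$ expands distances, the image of normalized Lebesgue measure on $J_k$ gives mass at most $2r$ to each interval of length $r$. So this set is thick with an absolute constant. Apply Lemma 10(i) first to the variable $w/h$, which selects some $\xi\in J_k$. Then apply it to the coordinates of $t$, using $I\cap C_\xi$. The resulting point lies in $\Gamma_k$, and hence

$$\sup_{\Gamma_k}|F|\ge e^{-CRh}.\tag{19}$$

Finally, let $(t,\chi(t))\in\Gamma_l$ with $l<k$, where $t\in C_{\xi'}$ and $\xi'\in J_l$. Suppose that $\xi'$ and $\xi_k$ first differ in their $i$th digit. Then $t$ lies in a cube of level $i-1$ belonging to $\xi_k$. Since $\mu_{i-1}=2B\mu_i$, (18) gives

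$$\max_{|w|\le h}|F_k(t,s-\psi(t)+w)|\le e^{CR(h+\mu_i)} .$$

By (13), (16) and the gaps between the intervals, for large $L$,

$$s-\psi(t)-\chi(t)\ge L(h_k+h_l+\mu_i)-Ch_l\ge\tfrac L2(h+\mu_i).$$

The second inequality in (9) now yields

$$|F_k(t,\chi(t))|\le\exp\big((C-L/10)R(h+\mu_i)\big).$$

By (19), for sufficiently large $L$ this is at most $e^{-Rh}\sup_{\Gamma_k}|F|$, and $Rh\ge k$. Since $a_k<2^{k-1}$, the function $F':=F-F_k$ belongs to $\mathcal S_{k-1}$. ■

**Theorem 14** *Let $d\ge2$ and $0<\alpha<1-1/d$. The kernel $K$ is universal on every $C^\alpha$ star-shaped surface in $\mathbb R^d$ if and only if (M) holds. When (M) fails, the surface on which $K$ is not universal can be taken symmetric.*

**Proof** Sufficiency is Proposition 2. Suppose that the series in (M) belonging to $\Lambda_\pm$ converges. Carry out the construction with $m:=d-1$ and $\Lambda_0:=\Lambda_\pm\setminus\{0\}$.

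The set $\Gamma_{k_0}$ is infinite and $\mathcal S_{k_0}$ has finite dimension. So there is a finitely supported measure $\nu_{k_0}$ on $\Gamma_{k_0}$, of norm one, that annihilates $\mathcal S_{k_0}$.

Suppose that $\nu_{k-1}$ annihilates $\mathcal S_{k-1}$ and is supported on the closure of $\Gamma_{k_0}\cup\dots\cup\Gamma_{k-1}$. Lemma 13 gives

$$\Big|\int F\,d\nu_{k-1}\Big|\le e^{-k}\|\nu_{k-1}\|\sup_{\Gamma_k}|F|,\qquad F\in\mathcal S_k .$$

By the Hahn–Banach and Riesz theorems, a measure on $\overline{\Gamma_k}$ of norm at most $e^{-k}\|\nu_{k-1}\|$ agrees with $\nu_{k-1}$ on $\mathcal S_k$. We subtract it from $\nu_{k-1}$ to obtain $\nu_k$.

The measures $\nu_k$ converge in norm to a measure $\nu$ on the graph of $\chi$. This measure annihilates every $V_n$, $n\in\Lambda_0$, and

$$\|\nu-\nu_{k_0}\|\le\prod_{k>k_0}(1+e^{-k})-1<\frac12 .$$

Two starting measures with disjoint supports therefore have linearly independent limits. A nonzero combination of these limits, again called $\nu$, annihilates the constants as well.

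We transport $\nu$ and the graph to $\mathbb R^d$ by (1). The image of the graph lies in the half-space $x_1>0$, and by Lemma 12 its radial function is of class $C^\alpha$. Add its reflection in the origin, extend the logarithm of the radial function to the sphere by McShane's theorem, and take the even part. This produces a symmetric $C^\alpha$ star-shaped surface carrying $\nu\pm\check\nu$.

This measure is nonzero, because $\nu$ and $\check\nu$ have disjoint supports. It annihilates $H_n$ for $n\in\Lambda_\pm$ by construction, and for $n\in\Lambda_\mp$ by parity. Proposition 1 completes the proof. ■

A function $G$ defines a kernel in every dimension, so it is natural to ask for universality in all dimensions at once.

**Corollary 15** *Let $s>0$, $s\ne1$. The kernel $K$ is universal on every $C^s$ star-shaped surface in every dimension $d\ge2$ if and only if it satisfies (I) when $s>1$, and (M) when $s<1$.*

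**Proof** For $s>1$, apply Theorem 6 with $\omega(r)=r^{\min\{s-1,1\}}$. Condition (I) is necessary already on the unit sphere, where the even functions and the odd functions both form spaces of infinite dimension. For $s<1$, use Proposition 2, and Theorem 14 with $d>1/(1-s)$. ■

## 5. Conclusion

For dot product kernels on star-shaped surfaces, the Dini condition on the gradient of the radial function is the exact smoothness under which fitting all finite data guarantees uniform approximation. Below the Hölder exponent $1-1/d$, the surfaces in $\mathbb R^d$ collectively demand the same Müntz condition as a solid ball. For instance, $G(z)=\sum_{k\ge1}z^{k^2}/(k^2)!$ gives a kernel that is universal on every $C^{1+\varepsilon}$ star-shaped surface. Yet for $0<\varepsilon<1$ it fails on some $C^{1-\varepsilon}$ surface in each dimension $d>1/\varepsilon$.

Two cases remain open. For Lipschitz or $C^1$ surfaces, (M) is sufficient and (I) is not, but we have not identified the exact condition. In a fixed dimension $d$, the same is true of $C^\alpha$ surfaces with $1-1/d\le\alpha<1$. The restriction on $\alpha$ enters our proof only through (7), and we do not know whether it reflects a second threshold.
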